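# A Short Proof of Regularization Profiling via Implied Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularization profiling theorem of Yang, Nachum, Dai, Li and Schuurmans (2020) determines which configurations of the regularized Lagrangian give unbiased off-policy estimates. Its original proof computes the optimal solutions case by case through Fenchel duality. We give a short proof that uses no conjugate functions, no minimax theorem and no general formulas for the solutions. Every unbiased entry follows by testing the objective against a sign function, and every biased entry is realized in one family of two-state MDPs. The proof covers general state-action spaces and treats the problems with and without normalization together. We also make explicit the conditions on the regularizers, and show what fails without them.

## 1 Introduction

*Off-policy evaluation* (OPE) asks for the value of a target policy when the only available data were logged by other policies. The DICE family of estimators (Nachum et al., 2019a; R. Zhang et al., 2020; S. Zhang et al., 2020) approaches this task through a minimax problem over a value-like function $Q$ and a correction ratio $\zeta$.

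Yang et al. (2020) placed these methods in a single regularized Lagrangian. One may regularize either variable, keep or drop the reward, and impose positivity or normalization on $\zeta$. The solution can then be turned into an estimate in three ways. Their main result, Theorem 2 of their paper, is a table saying which combinations are unbiased.

Their proof solves the optimization problems. It invokes strong duality, eliminates one variable by Fenchel conjugation, and reaches closed forms through three different changes of variables. Positivity requires its own calculation, and normalization is discussed case by case.

We show that the table needs much less. Every $Q$ is the value function of some reward, which we call its *implied reward*. Apart from the regularizers and a constant, the Lagrangian is the expected product of the error in $\zeta$ and the error in the implied reward. Thus an error on one side can be exploited by the other side, which need only play its sign. This gives all the unbiased entries. For the biased entries, we choose a saddle point first and fit a two-state MDP to it. The product identity itself is known, and Section 4 separates the borrowed ingredients from ours.

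## 2 Background

### 2.1 Policy Evaluation

Fix a Markov decision process (MDP) with measurable state and action spaces, reward $R$ and discount $\gamma\in[0,1)$, together with a target policy $\pi$. Appendix C treats $\gamma=1$. Let $\mu$ be the law of the initial state-action pair, and let $P$ be the transition kernel on state-action pairs under $\pi$. The visitation distribution $d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\mu P^t$ satisfies

$$d^\pi=(1-\gamma)\mu+\gamma\, d^\pi P, \tag{1}$$

and the value of the policy is $\rho=\mathbb E_{d^\pi}[R]$. The data have state-action distribution $d^{\mathcal D}$. We keep the two assumptions of Yang et al.

**Assumption 1 (Ergodicity).** Exactly one probability distribution solves (1). This is automatic for $\gamma<1$.

**Assumption 2 (Boundedness).** The ratio $w=d^\pi/d^{\mathcal D}$ exists and is bounded.

An expectation without a subscript is under $d^{\mathcal D}$, and equalities between ratios or between rewards are meant $d^{\mathcal D}$-almost everywhere. In particular, $w\ge0$, $\mathbb E[w]=1$ and $\rho=\mathbb E[wR]$.

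### 2.2 The Regularized Lagrangian

The objective of Yang et al. is

$$
\begin{aligned}
L(\zeta,Q,\lambda)={}&(1-\gamma)\mathbb E_\mu[Q]+\lambda+\mathbb E\big[\zeta\,(\alpha_RR+\gamma PQ-Q-\lambda)\big]\\
&+\alpha_Q\,\mathbb E[f_1(Q)]-\alpha_\zeta\,\mathbb E[f_2(\zeta)],
\end{aligned}
$$

where $f_1,f_2:\mathbb R\to\mathbb R\cup\{+\infty\}$ are convex and lower semicontinuous. Their theorem ranges over the following choices.

- **Regularization:** one of $\alpha_Q,\alpha_\zeta$ is positive and the other is zero. Terms with zero weight are omitted.
- **Reward:** $\alpha_R\in\{0,1\}$.
- **Positivity:** $\zeta$ is either free or constrained to be nonnegative.
- **Normalization:** $\lambda$ is either a free real variable ("with $\lambda$") or fixed at $0$.

There is no function approximation. Precisely, $Q$ and $\zeta$ lie in any two vector spaces of measurable functions that contain all bounded ones and on which $\mathbb E[|\zeta|(|R|+|Q|+P|Q|)]$ is finite. In a finite MDP, these are the spaces of all functions.

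A *dual solution* maximizes $\inf_{Q,\lambda}L$ over $\zeta$, and a *primal solution* minimizes $\sup_\zeta L$ over $(Q,\lambda)$, in each case with finite optimal value. A saddle point, whose value we always take to be finite, provides one of each. The primal, dual and Lagrangian estimators are

$$
\hat\rho_Q=(1-\gamma)\mathbb E_\mu[Q]+\lambda,\qquad
\hat\rho_\zeta=\mathbb E[\zeta R],\qquad
\hat\rho_{Q,\zeta}=\hat\rho_Q+\hat\rho_\zeta+\mathbb E[\zeta(\gamma PQ-Q-\lambda)].
$$

## 3 A Direct Analysis of DICE Estimators

We first express the objective and the three estimation errors in the same variables, and then state the profiling theorem.

### 3.1 Implied-Reward Representation of the Lagrangian

Define the implied reward of $(Q,\lambda)$ by

$$g=Q-\gamma PQ+\lambda .$$

**Theorem 1.** *Under Assumption 2, every $(\zeta,Q,\lambda)$ satisfies*

$$L=\alpha_R\rho+\mathbb E\big[(\zeta-w)(\alpha_RR-g)\big]+\alpha_Q\mathbb E[f_1(Q)]-\alpha_\zeta\mathbb E[f_2(\zeta)] \tag{2}$$

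*and*

$$\hat\rho_Q-\rho=\mathbb E[w(g-R)],\qquad \hat\rho_\zeta-\rho=\mathbb E[(\zeta-w)R],\qquad \hat\rho_{Q,\zeta}-\rho=\mathbb E[(\zeta-w)(R-g)]. \tag{3}$$

*Moreover, every bounded $h$ is the implied reward of $(V_h,0)$, where $V_h=\sum_{t\ge0}\gamma^tP^th$ is bounded.*

*Proof.* Integrating $Q$ against (1) gives $(1-\gamma)\mathbb E_\mu[Q]=\mathbb E[w(Q-\gamma PQ)]$. Since $\mathbb E[w]=1$, we get $\hat\rho_Q=\mathbb E[wg]$. Substituting this and $\rho=\mathbb E[wR]$ into the definitions gives (2) and (3). The series for $V_h$ converges uniformly, and $V_h-\gamma PV_h=h$. ∎

### 3.2 Regularization Profiling

**Theorem 2 (Yang et al., 2020, Theorem 2).** *Suppose Assumptions 1 and 2 hold, and in rows 3–4 let $f_1'(0)=0$. With or without $\lambda$, the estimators behave as follows.*

| Row | Regularizer | $\alpha_R$ | $\zeta$ | $\hat\rho_Q$ | $\hat\rho_\zeta$ | $\hat\rho_{Q,\zeta}$ |
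|---|---|---|---|---|---|---|
| 1 | $\alpha_Q>0$ | 1 | free | **Unbiased** | Biased | **Unbiased** |
| 2 | $\alpha_Q>0$ | 1 | $\ge0$ | Biased | Biased | Biased |
| 3 | $\alpha_Q>0$ | 0 | free | Biased | **Unbiased** | **Unbiased** |
| 4 | $\alpha_Q>0$ | 0 | $\ge0$ | Biased | **Unbiased** | **Unbiased** |
| 5 | $\alpha_\zeta>0$ | 1 | free | Biased | **Unbiased** | **Unbiased** |
| 6 | $\alpha_\zeta>0$ | 1 | $\ge0$ | Biased | **Unbiased** | **Unbiased** |
| 7 | $\alpha_\zeta>0$ | 0 | free | Biased | **Unbiased** | **Unbiased** |
| 8 | $\alpha_\zeta>0$ | 0 | $\ge0$ | Biased | **Unbiased** | **Unbiased** |

*(a) An estimator marked Unbiased equals $\rho$ at every pair of primal and dual solutions.*

*(b) An estimator marked Biased differs from $\rho$ at a saddle point for some two-state MDP. Such an MDP exists for every $\gamma$ and every positive regularization weight, whenever*

- *$f_1$ is differentiable on $\mathbb R$ and not monotone, and*
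- *$f_2$ is differentiable on $(0,\infty)$ and is not of the form $c(x-\log x)+c'$ there.*

The complete proof is in Appendix A. In the classification of Yang et al., GradientDICE is row 3, GenDICE is row 4, DualDICE is row 7, and BestDICE is rows 6 and 8.

**Remark (The condition in rows 3–4).** This condition is absent from the original statement but present in the original proof. That proof supposes that the conjugate $f_1^*$ is minimized at zero, and uses that zero is its only minimizer. The minimizers of $f_1^*$ form the subdifferential $\partial f_1(0)$, which equals $\{0\}$ exactly when $f_1$ is differentiable at $0$ with $f_1'(0)=0$ (Rockafellar, 1970, Theorems 23.5 and 25.1). The two conditions are therefore the same. If the condition is dropped, these rows are false (Appendix B).

**Remark (The meaning of bias).** "Biased" means that the guarantee in (a) fails. It cannot mean an error on every instance: when $R=0$, for example, $Q=0$ is an exact primal solution in rows 3–4. Quadratic regularizers would thus be enough to establish the table. Part (b) proves more, at little extra cost. Its exception for $f_2$ is a real one, since that regularizer makes $\hat\rho_Q$ unbiased in rows 5–6 (Appendix B).

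## 4 Related Work

Theorem 2 is due to Yang et al. (2020), who build on Nachum et al. (2019a,b) for dual regularization. Their appendix also lists closed-form solutions, which are not part of the theorem and which we do not derive. We know of no other proof of the whole table.

Theorem 1 collects known facts. Passing from $Q$ to $Q-\gamma PQ$ is the change of variables of DualDICE (Nachum et al., 2019a). The error formulas (3) appear, for state-value functions and without $\lambda$, in Tang et al. (2020, Section 3.1), who also identify the doubly robust estimator with the Lagrangian. Jiang and Huang (2020) use the same telescoping to derive the unregularized objective without Fenchel duality.

Short arguments are also known for parts of the table. Nachum and Dai (2020, Section 4.3) observe that the flow constraints determine $d^\pi$ whatever the objective is. Huang and Jiang (2022) use the corresponding observation for both the ratio and the value function. Our treatment of the unbiased entries in rows 1 and 5–8 is a direct form of these observations. S. Zhang et al. (2020, Theorem 1) prove consistency for a quadratic objective closely related to row 3, in a form from which $Q$ has been eliminated.

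These arguments do not cover a general $f_1$ in rows 3–4 or the positivity constraint in row 2. We add two observations. The test function for rows 5–8 also settles rows 3–4, when it is scaled down rather than up. A single two-state construction then gives all the biased entries, with one saddle point serving both with and without $\lambda$. For row 2, this replaces the exponential reparametrization of Yang et al., which in general reaches only part of the cone $\zeta\ge0$.

## 5 Conclusion

The bias profile of the regularized Lagrangian can be determined without computing its general solution. One product identity, a sign function and a two-state MDP account for every entry. The argument also shows how little is required of the regularizers: the only unbiased entries that depend on their shape are those of rows 3–4, and these need only a vanishing derivative at one point.

# Appendix

## A Proof for Theorem 2

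### A.1 The Unbiased Entries

By (3), it suffices to show that a primal solution has $g=R$ in row 1, and that a dual solution equals $w$ in rows 3–8.

- **Row 1.** By (2),
$$L\big(t\operatorname{sign}(R-g),Q,\lambda\big)=L(0,Q,\lambda)+t\,\mathbb E|R-g|.$$
Letting $t\to\infty$ shows that $\sup_\zeta L=+\infty$ unless $g=R$.

For the other rows, fix $\zeta\ne w$. Put $\delta=\mathbb E|\zeta-w|>0$ and $V=V_{\operatorname{sign}(\zeta-w)}$. The pair $(tV,0)$ is available with or without $\lambda$, and its implied reward is $t\operatorname{sign}(\zeta-w)$.

- **Rows 5–8.** By (2), $L(\zeta,tV,0)=L(\zeta,0,0)-t\delta\to-\infty$ as $t\to\infty$. Hence $\zeta$ is not a dual solution.

- **Rows 3–4.** Since $V$ is bounded and $f_1'(0)=0$, equation (2) gives
$$L(\zeta,tV,0)=\alpha_Qf_1(0)-t\delta+o(t)<\alpha_Qf_1(0)$$
for small $t>0$. On the other hand, $w\ge0$ is feasible, and convexity gives $L(w,Q,\lambda)=\alpha_Q\mathbb E[f_1(Q)]\ge\alpha_Qf_1(0)$ for all $(Q,\lambda)$. Hence $\zeta$ is not a dual solution.

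This proves (a).

### A.2 The Biased Entries

Take two states and one action, and draw every next state afresh from $\mu$. Then $d^\pi=\mu$, so any positive $d^{\mathcal D}$ and positive $w$ with $\mathbb E[w]=1$ can be realized, and both assumptions hold.

In this MDP $g-Q$ is constant. Therefore $\mathbb E[(\zeta-w)g]=\mathbb E[(\zeta-w)Q]$ whenever $\mathbb E[\zeta]=1$. As (2) is convex in $(Q,\lambda)$ and concave in $\zeta$, a feasible triple $(\zeta,Q,0)$ is a saddle point, both with and without $\lambda$, if it satisfies the first-order conditions

$$\mathbb E[\zeta]=1,\qquad \zeta-w=\alpha_Qf_1'(Q),\qquad \alpha_RR-g=\alpha_\zeta f_2'(\zeta). \tag{4}$$

Under the constraint $\zeta\ge0$, the last equality may be weakened to $\le$ at a state where $\zeta=0$.

- **Rows 1–2.** The derivative $f_1'$ is continuous and nondecreasing, and takes both signs. So for some $\epsilon\in(0,1)$ there are $q_1>q_2$ with $\alpha_Qf_1'(q_1)=\epsilon$ and $\alpha_Qf_1'(q_2)=-\epsilon$. Take $d^{\mathcal D}$ uniform and
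$$w=(2-\epsilon,\epsilon),\qquad \zeta=(2,0),\qquad Q=(q_1,q_2).$$
These choices determine $g$. Now define $R=g-(0,\kappa)$, with $\kappa=0$ in row 1 and $\kappa=1$ in row 2. Then (4) holds, in its weakened form for row 2, and (3) gives
$$\hat\rho_\zeta-\rho=\tfrac\epsilon2(q_1-q_2+\kappa)>0,\qquad \hat\rho_Q-\rho=\hat\rho_{Q,\zeta}-\rho=\tfrac\epsilon2\kappa .$$

- **Rows 3–8.** Take $\zeta=w$ and $Q=V_h$ with $h=\alpha_RR-\alpha_\zeta f_2'(w)$. In rows 3–4 this means $Q=0$. Then (4) holds, and
$$\hat\rho_Q=\alpha_R\rho-\alpha_\zeta\,\mathbb E[wf_2'(w)].$$
If $\alpha_R=0$, this number does not depend on $R$, so it differs from $\rho$ for a suitable constant reward.

  If $\alpha_R=1$ (rows 5–6), we need $\mathbb E[wf_2'(w)]\ne0$. Given $0<x<1<y$, choose $d^{\mathcal D}=(1-p,p)$ so that $w=(x,y)$ has mean one. With $\phi(z)=zf_2'(z)/(z-1)$,
$$\mathbb E[wf_2'(w)]=\mathbb E[(w-1)\phi(w)]=p\,(y-1)\big(\phi(y)-\phi(x)\big).$$
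If this vanished for all such $x,y$, then $\phi$ would be a constant $c$. That would give $f_2(z)=c(z-\log z)+c'$, which is excluded.

This proves (b). ∎

## B Role of the Conditions on the Regularizers

Nothing in this appendix is needed for Theorem 2.

**Rows 3–4 need a condition on $f_1$.** Take one state and one action, $R=1$ and $f_1(x)=\frac12(x+1)^2$, without $\lambda$. Then
$$L=-(1-\gamma)(\zeta-1)Q+\alpha_Qf_1(Q)$$
has the saddle point $Q=0$, $\zeta=1+\alpha_Q/(1-\gamma)$. There $\hat\rho_\zeta=\hat\rho_{Q,\zeta}=\zeta>1=\rho$.

Nor is it enough for $f_1$ to be minimized at zero. In the two-state MDP, take $f_1(x)=|x|$, uniform $d^{\mathcal D}$, $w=(1,1)$ and $R=(1,0)$. Let $\zeta=(1+\epsilon,1-\epsilon)$ with $0<\epsilon\le\min(1,\alpha_Q)$. For all $Q$, $\lambda$ and $\zeta'$,
$$L(\zeta,Q,\lambda)=\mathbb E\big[\alpha_Q|Q|-(\zeta-w)Q\big]\ge0=L(\zeta',0,0).$$
So $(\zeta,0,0)$ is a saddle point, with or without $\lambda$, and both estimators have error $\epsilon/2$.

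**Shifts of $Q$.** With $\lambda$, the map $(Q,\lambda)\mapsto(Q+b,\lambda-(1-\gamma)b)$ preserves $g$. In that case rows 3–4 need only $f_1'(b)=0$ for some $b$. The same map shows that a strictly monotone $f_1$ admits no primal solution with $\lambda$, since a shift always lowers the objective. This explains the restriction to non-monotone $f_1$ in (b).

**The exceptional dual regularizer.** Let $f_2(x)=c(x-\log x)+c'$ on $(0,\infty)$, and consider any saddle point in rows 5–6, for any MDP. By Appendix A.1 it has $\zeta=w$. By (2) and (3), for $t>0$,
$$L(tw,Q,\lambda)=\text{const}+t(\rho-\hat\rho_Q)-\alpha_\zeta c\,(t-\log t).$$
The derivative must vanish at $t=1$, so $\hat\rho_Q=\rho$. For this reverse-KL regularizer, all three estimators are therefore exact at every saddle point of rows 5–6.

## C Undiscounted MDP

Let $\gamma=1$, let $d^\pi$ be the unique stationary distribution, and let $\rho=\mathbb E_{d^\pi}[R]$. Theorem 2 remains true with $\lambda$. The proofs of (2) and (3) are unchanged, so only the two uses of $V_h$ need replacing.

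In Appendix A.1, given $\zeta\ne w$, it suffices to find a bounded $V$ and a scalar $\ell$ with
$$\delta:=\mathbb E[(\zeta-w)(V-PV+\ell)]>0,$$
and then to use $(tV,t\ell)$ in place of $(tV,0)$. Suppose no such pair exists. By linearity the expression vanishes identically, so the nonzero signed measure $m=(\zeta-w)d^{\mathcal D}$ has total mass zero and satisfies $mP=m$. Then $|m|\le|m|P$, and equality holds because the two sides have the same mass. Hence the positive and negative parts of $m$ are invariant, nonzero and mutually singular. Normalizing them gives two stationary distributions, contrary to Assumption 1.

In Appendix A.2, replace $(V_h,0)$ by $(h,\mathbb E_\mu[h])$. Its implied reward in the two-state MDP is $h$, and (4) still certifies a saddle point.

Normalization cannot be dropped when $\gamma=1$. Without $\lambda$, the pair $\zeta=0$, $Q=0$ is a saddle point in rows 3–4, and it gives $\hat\rho_\zeta=0$ whatever the reward is.
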